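# ADMISSIBILITY OF THE MLE OF A NORMAL MEAN RESTRICTED TO A CLOSED CONNECTED SET

Claude

*Autonomous unpublished manuscript*

Let the mean of a $p$-variate normal distribution with identity covariance matrix be restricted to a closed set $\Theta$. The loss is squared error, and estimators, which may be randomized, take their values in $\Theta$. We determine all connected sets $\Theta$ on which the maximum likelihood estimator is admissible. Up to a rigid motion they are the products $M\times\mathbb R^j$, where $j\le 2$ and $M$ is a compact isoparametric submanifold or a focal submanifold of one, a single point being allowed. No smoothness or convexity of $\Theta$ is assumed. Spheres, Stiefel and Grassmann manifolds and certain inhomogeneous manifolds qualify, while the only contractible sets that qualify are points, lines and planes. For disconnected $\Theta$, admissibility forces $\Theta$ to be a locally finite union of parallel manifolds of the same kind. For a finite subset of a sphere, admissibility holds exactly when the set is an orbit of a finite reflection group.

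**1. Introduction.** Bounds, order relations, normalizations and nonlinear regression models all confine a mean vector to a subset of Euclidean space. We observe $X\sim N_p(\theta,I_p)$, where $\theta$ belongs to a known nonempty closed set $\Theta\subset\mathbb R^p$, and estimate $\theta$ under the loss $\|a-\theta\|^2$. As is customary for restricted parameter spaces [see van Eeden (2006)], an estimate $a$ must itself belong to $\Theta$. The maximum likelihood estimator $\delta_{\rm mle}$ reports a point of $\Theta$ nearest to $X$. We ask for which sets $\Theta$ it can be improved.

Much is known when $\Theta$ is convex. On an affine subspace, $\delta_{\rm mle}$ is admissible if and only if the dimension is at most two [Stein (1956)]. That a boundary causes inadmissibility goes back to Sacks (1963), and general results of this type were obtained by Moors (1981) and Charras and van Eeden (1991). Explicit improvements were given by Casella and Strawderman (1981) for a short interval, by Shao and Strawderman (1996) for a half-line, and by Marchand and Perron (2001) for a ball. In the opposite direction, Chatterjee (2014) and Chen, Guntuboyina and Zhang (2017) showed that on a convex set the risk cannot be reduced everywhere by more than a universal factor.

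The work of Marchand and Perron (2001) also points to different behavior without convexity. Their estimator $\delta_{\rm BU}(x)$, the posterior mean for the uniform prior on the boundary of the ball, is a positive multiple of $x$. If the parameter space is that boundary, then $\delta_{\rm BU}(x)$ and $x$ have the same nearest point, so that $\delta_{\rm mle}$ is Bayes and admissible. A related admissibility theorem for von Mises–Fisher families on Stiefel manifolds is due to Hendriks (2005). On general compact manifolds, Butler and Levit (2007) studied Bayes estimators as the noise tends to zero. We know of no earlier description of the nonconvex sets on which $\delta_{\rm mle}$ is admissible. The usual objection, that Bayes estimators are analytic and $\delta_{\rm mle}$ is not, does not apply to them, because a Bayes estimator is now a nearest point to the posterior mean.

Our main result, Theorem 4, settles the question for every closed connected $\Theta$. The sets on which $\delta_{\rm mle}$ is admissible are the compact isoparametric submanifolds and their focal submanifolds, multiplied by a Euclidean factor of dimension at most two. Section 2 defines these objects and collects the tools we need. Section 3 proves necessity, in a form valid for all closed sets: admissibility alone forces $\Theta$ to be smooth and its principal curvatures to be constant. That proof shows that improvements exist, but does not give formulas for them. Section 4 proves sufficiency, treats finite subsets of a sphere, and gives applications, including nonlinear regression.

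**2. Definitions and preliminaries.** Estimators are $\Theta$-valued and may be randomized, and $R(\theta,\delta)=\mathrm E_\theta\|\delta-\theta\|^2$. Let $d(x)$ be the distance from $x$ to $\Theta$. The *cell* of $\theta\in\Theta$ is

$$V_\theta=\{x:\|x-\theta\|=d(x)\}.$$

It is closed and convex, being an intersection of half-spaces. Almost every $x$ lies in exactly one cell, and $\delta_{\rm mle}$ is any measurable map with $x\in V_{\delta_{\rm mle}(x)}$. Its risk is finite and continuous, since $\|\delta_{\rm mle}(x)-\theta\|\le2\|x-\theta\|$.

By a *prior* we mean a nonzero measure $\pi$ on $\Theta$, not necessarily finite, such that

$$f_\pi(x)=\int e^{-\|x-\theta\|^2/2}\,\pi(d\theta)<\infty\qquad\text{for all }x.$$

The function $\psi_\pi(x)=\log f_\pi(x)+\|x\|^2/2$ is convex and real analytic, and the posterior mean is

$$\mu_\pi(x)=\nabla\psi_\pi(x)=x+\nabla\log f_\pi(x).$$

The posterior expected loss is minimized at the points of $\Theta$ nearest to $\mu_\pi(x)$. We call $\pi$ *compatible* if $\delta_{\rm mle}(x)$ is such a point for almost every $x$.

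The first lemma adapts classical arguments of Wald (1950), Dvoretzky, Wald and Wolfowitz (1951), Stein (1955) and Brown (1971) to our action space. Its proof is in the Appendix.

LEMMA 1. (a) *A prior $\pi$ is compatible if and only if $\mu_\pi(V_\theta)\subset V_\theta$ for every $\theta\in\Theta$.*

(b) *If $\delta_{\rm mle}$ is admissible, then a compatible prior exists.*

(c) *If $\Theta$ is compact and no compatible prior exists, then there are $\varepsilon>0$ and a nonrandomized $\delta$ with $R(\theta,\delta)\le R(\theta,\delta_{\rm mle})-\varepsilon$ for all $\theta\in\Theta$.*

(d) *If $\Theta$ is compact, $\pi$ is compatible, and the support of $\pi$ has the same affine hull as $\Theta$, then $\delta_{\rm mle}$ is the almost everywhere unique Bayes estimator for $\pi$, and hence is admissible.*

We now turn to geometry. A normal vector field $\xi$ on a smooth submanifold of $\mathbb R^p$ is *parallel* if its derivative in each tangent direction $\tau$ is tangent. This derivative is then $-A_\xi\tau$, where $A_\xi$ is the shape operator. It is symmetric, and its eigenvalues are the *principal curvatures* in the direction $\xi$. The normal bundle is *flat* if it is locally spanned by parallel fields. In that case the shape operators at each point commute, by the Ricci equation.

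A connected submanifold is *isoparametric* if its normal bundle is flat and the principal curvatures along every parallel normal field are constant. Points and affine subspaces are included. We use the following standard structure theory; see also Berndt, Console and Olmos (2016).

LEMMA 2 [Terng (1985, 1987), Palais and Terng (1988)]. *Every isoparametric submanifold of $\mathbb R^p$ is an open subset of a complete one. Let $\Sigma$ be complete and isoparametric, of codimension $r$. Write $L_x$ for its affine normal space at $x$, fix $x_0\in\Sigma$, and put $L_0=L_{x_0}$.*

(a) *After a rigid motion, $\Sigma=\Sigma_0\times\mathbb R^j$, where $\Sigma_0\subset\mathbb R^{p-j}$ is compact and isoparametric and the norm is constant on $\Sigma_0$.*

(b) *Parallel transport of normal vectors does not depend on the path, and so defines affine isometries $\iota_x:L_0\to L_x$ with $\iota_xx_0=x$. The sets $M_z=\{\iota_xz:x\in\Sigma\}$, $z\in L_0$, called leaves, are closed connected submanifolds without boundary, and they partition $\mathbb R^p$.*

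(c) *There is a finite group $W$ of isometries of $L_0$, generated by reflections, such that $M_z\cap L_x=\iota_x(Wz)$. Call its reflecting hyperplanes mirrors. If $z$ lies on no mirror, then $M_z$ has codimension $r$ and its affine normal space at $\iota_xz$ is $L_x$. Such points $\iota_xz$ are called regular, and almost every point of $\mathbb R^p$ is regular.*

(d) *The distance from a point of $L_x$ to a leaf $M$ is attained in $M\cap L_x$.*

(e) *The leaves are the common level sets of polynomials $F_1,\dots,F_r$ whose gradients are linearly independent at regular points. The Laplacian of a smooth function that is constant on leaves is again constant on leaves.*

The leaves of codimension $r$ are isoparametric, and the others are the *focal submanifolds* of $\Sigma$. By a *compact leaf* we mean a leaf of some compact $\Sigma$.

LEMMA 3. *If $f_\pi$ is constant on the leaves of a complete isoparametric submanifold, then the support of $\pi$ is a union of leaves.*

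PROOF. Let $\rho_x$ be the image of the measure $e^{-\|x-\theta\|^2/2}\pi(d\theta)$ under $\theta\mapsto\|x-\theta\|$. It has finite exponential moments because $f_\pi$ is finite everywhere. Moreover,

$$\Delta^kf_\pi(x)=\int q_k(t^2)\,\rho_x(dt),$$

where $q_k$ is a polynomial of degree exactly $k$. If $x$ and $y$ lie on the same leaf, Lemma 2(e) shows that $\rho_x$ and $\rho_y$ have the same even moments. Their symmetrizations therefore coincide, so $\rho_x=\rho_y$. Finally, $x$ is in the support of $\pi$ if and only if $0$ is in the support of $\rho_x$. □

The last preliminary is a familiar property of reflection groups; compare Eaton and Perlman (1977).

LEMMA 4. *Let $W$ be a finite group of orthogonal maps generated by reflections, let $O$ be an orbit, and let $\psi$ be differentiable, convex and $W$-invariant. If $z$ lies on no mirror, then the point of $O$ nearest to $z$ is also a nearest point of $O$ to $\nabla\psi(z)$.*

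PROOF. For a reflection $s\in W$ with unit normal $e$, monotonicity of $\nabla\psi$ gives

$$0\le\langle\nabla\psi(z)-\nabla\psi(sz),z-sz\rangle=4\langle e,\nabla\psi(z)\rangle\langle e,z\rangle.$$

Thus $\nabla\psi(z)$ lies in the closed Weyl chamber containing $z$. This chamber contains exactly one point of $O$. That point is nearest to every point of the chamber, and is the only nearest point for interior points. □

**3. Inadmissibility results.** This section extracts the geometry of $\Theta$ from the existence of a compatible prior. We study the affine subspaces, or *flats*, that the posterior mean maps into themselves. Lemma 5 shows that the cells cut a typical such flat into polyhedral pieces. Theorem 1 deduces that these flats are the normal spaces of an isoparametric submanifold, and Theorem 2 shows that $\Theta$ is a union of its leaves. Corollary 1 gives the statistical conclusions.

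Until Theorem 2, assume that the affine hull of $\Theta$ is $\mathbb R^p$, fix a compatible prior $\pi$, and write $f=f_\pi$ and $\mu=\mu_\pi$.

Call a flat $L$ *stable* if $\mu(L)\subset L$. Equivalently, $\nabla f$ is parallel to $L$ at every point of $L$. On a stable flat, $\mu$ is determined by the restriction of $f$. Hence an isometry between stable flats that preserves $f$ commutes with $\mu$. Also, a nonempty convex set has interior points in its affine hull, so analyticity of $\mu$ gives

$$U\text{ convex and }\mu(U)\subset U\quad\Longrightarrow\quad\operatorname{aff}U\text{ is stable}.\tag{1}$$

Let $\mathcal G$ be the smallest family of maps of $\mathbb R^p$ that contains the identity and is closed under $g\mapsto\mu\circ g$ and $(g,h)\mapsto(g+h)/2$. Its members are analytic. They map each stable flat into itself and, by Lemma 1(a), each cell into itself. The closure of $\{g(x):g\in\mathcal G\}$ is convex and is mapped into itself by $\mu$. By (1),

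$$L(x)=\operatorname{aff}\{g(x):g\in\mathcal G\}$$

is therefore the smallest stable flat through $x$. Let $r=\max_x\dim L(x)$, and call $L(x)$ *principal* when its dimension is $r$.

LEMMA 5. *Let $L$ be a principal flat, with $r\ge1$.*

(a) *Only finitely many stable hyperplanes of $L$ meet any bounded set.*

(b) *Each component of the complement in $L$ of these hyperplanes is contained in a cell. We call these components regions.*

(c) *The normals in $L$ of these hyperplanes span the direction space of $L$.*

PROOF. Write $L=L(z_0)$. Choose $g_1,\dots,g_r\in\mathcal G$ so that the Gram determinant $D(z)$ of the vectors $g_i(z)-z$ is nonzero at $z_0$. The function $D$ is analytic, so its zero set $Z\subset L$ is null in $L$. We have $L(z)=L$ for $z\in L\setminus Z$. In particular, every stable hyperplane of $L$ lies in $Z$.

(a) Otherwise there are distinct stable hyperplanes $H_n$ converging to a hyperplane $H$. Choose a line in $L$ that is transverse to $H$, is not contained in $Z$, and misses all the intersections $H_n\cap H_k$, $n\ne k$. Almost every line in a fixed transverse direction will do. The zeros of $D$ on this line accumulate, which contradicts analyticity.

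(b) We first show that, if $z\in L\setminus Z$ and $z\in V_\theta$, then $V_\theta$ contains a neighborhood of $z$ in $L$. Suppose instead that $z_n\to z$ with $z_n\in L\setminus V_\theta$, and choose $\theta_n$ with $z_n\in V_{\theta_n}$. The function

$$b_n(y)=\|y-\theta\|^2-\|y-\theta_n\|^2$$

is affine on $L$, and is not identically zero since $b_n(z_n)>0$. Because $\mathcal G$ preserves cells,

$$b_n(g(z))\le0\le b_n(g(z_n))\qquad\text{for all }g\in\mathcal G.$$

Rescale $b_n$ to have norm one in the space of affine functions on $L$, and pass to a convergent subsequence. The limit is a nonzero affine function on $L$ that vanishes at every $g(z)$. This contradicts $L(z)=L$.

Consequently, $L\setminus Z$ is covered by the interiors of countably many sets $U_\theta=V_\theta\cap L$. If every point of $L$ is equidistant from $\theta$ and $\theta'$, then $U_\theta=U_{\theta'}$. Otherwise $U_\theta\cap U_{\theta'}$ is empty or spans a proper flat of $L$, which is stable by (1). Let $N$ be the union of those flats so obtained that have codimension at least two in $L$. There are countably many of them.

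Let $C$ be a region, which is open and convex by (a), and fix $z\in C\setminus(Z\cup N)$. For almost every $z'\in C$, the segment $[z,z']$ misses $N$ and meets $Z$ in finitely many points. These points divide the segment into pieces, each contained in one of the sets $U_\theta$. The sets for consecutive pieces must be equal, since otherwise the common endpoint would lie in $N$ or on a stable hyperplane. Hence the set $U_\theta$ having $z$ in its interior contains almost all of $C$. Being closed, it contains $C$.

(c) Otherwise some region contains a line, with direction $e\ne0$, say. By (b), a cell $V_\theta$ contains this line. This forces $\langle e,\theta'-\theta\rangle=0$ for all $\theta'\in\Theta$, contrary to $\operatorname{aff}\Theta=\mathbb R^p$. □

THEOREM 1. *Suppose that $\operatorname{aff}\Theta=\mathbb R^p$ and that $\pi$ is compatible. Then there is a complete isoparametric submanifold $\Sigma$ such that $f_\pi$ is constant on its leaves and all its affine normal spaces are principal flats.*

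PROOF. If $r=0$, then $\mu$ is the identity and $f$ is constant, so we take $\Sigma=\mathbb R^p$. Suppose that $r\ge1$, and let $L_0=L(x_0)$ be principal. Choose $g_1,\dots,g_r$ at $x_0$ as in the proof of Lemma 5. By maximality of $r$,

$$L(x)=\operatorname{aff}\{x,g_1(x),\dots,g_r(x)\}$$

for all $x$ in an open ball $B$ about $x_0$. These flats are principal and depend smoothly on $x$.

*Step 1: transport between the flats.* Let $x(s)$ be a piecewise smooth path in $B$, and let $P(s)$ be the orthogonal projector onto the direction space of $L(x(s))$. Consider the linear differential equation

$$z'=(I-P)\{x'+P'(z-x)\},\qquad z(0)\in L(x(0)).$$

Since $PP'P=0$, the vector $w=(I-P)(z-x)$ satisfies $w'=-PP'w$, and so vanishes. Thus $z(s)\in L(x(s))$, and $z'(s)$ is orthogonal to this flat. It follows that the distance between two solutions is constant. Stability of $L(x(s))$ shows that $f(z(s))$ is constant too. Each path therefore defines an isometry between the flats at its endpoints, and this isometry commutes with $\mu$.

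A loop at $x_0$ gives an isometry of $L_0$ that permutes the stable hyperplanes. Shrinking the loop radially to $x_0$ joins it continuously to the identity through isometries with the same property. By Lemma 5(a), it then preserves each stable hyperplane and each of its sides. By Lemma 5(c), it is the identity.

Transport is thus independent of the path. We obtain isometries $\iota_x:L_0\to L(x)$, smooth in $x\in B$, such that every first derivative of $x\mapsto\iota_xz$ is orthogonal to $L(x)$, and

$$f(\iota_xz)=f(z),\qquad\mu(\iota_xz)=\iota_x\mu(z)\qquad(z\in L_0).\tag{2}$$

*Step 2: a submanifold with flat normal bundle.* Put $\Phi(x)=\iota_x^{-1}x$. Differentiate the identity $\iota_x\Phi(x)=x$ and project onto the direction space of $L(x)$. This shows that the linear part of $\iota_x$, composed with $d\Phi_x$, is the orthogonal projector onto that space. Hence $\Phi$ is a submersion whose kernel at $x$ is the orthogonal complement of that space.

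The component $\Sigma'$ of $\Phi^{-1}(x_0)$ through $x_0$ is therefore a submanifold whose affine normal space at $x$ is $L(x)$. The fields $\xi_z(x)=\iota_xz-x$, $z\in L_0$, are parallel normal fields on $\Sigma'$, and they exhaust each normal space. So the normal bundle is flat.

*Step 3: constant principal curvatures.* Fix $x\in\Sigma'$. The shape operators at $x$ have a basis of common eigenvectors. If $\tau$ is one of them, then $A_{\xi_z}\tau=\lambda(z)\tau$, where $\lambda$ is affine on $L_0$ and $\lambda(x_0)=0$. The derivative of $\iota_xz$ in the direction $\tau$ is $(1-\lambda(z))\tau$. Differentiating the second identity in (2) gives

$$(1-\lambda(z))\,d\mu_{\iota_xz}(\tau)=(1-\lambda(\mu(z)))\,\tau.$$

Thus either $\lambda\equiv0$, or $\{\lambda=1\}$ is a stable hyperplane of $L_0$. That hyperplane determines $\lambda$, so Lemma 5(a) confines $\lambda$ to a countable set that does not depend on $x$. For fixed $z$, the ordered eigenvalues of $A_{\xi_z}$ are continuous on the connected set $\Sigma'$ and take countably many values. They are therefore constant, and $\Sigma'$ is isoparametric.

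*Step 4: extension.* Let $\Sigma\supset\Sigma'$ be the complete submanifold given by Lemma 2. Its maps $\iota_x$ agree with ours on $\Sigma'$. The map $(x,z)\mapsto\iota_xz$ from $\Sigma'\times L_0$ to $\mathbb R^p$ is a local diffeomorphism at $(x_0,x_0)$. By (2), $\nabla f$ is normal to the leaves near $x_0$.

The Gram determinant of $\nabla f,\nabla F_1,\dots,\nabla F_r$ therefore vanishes on an open set, and by analyticity it vanishes everywhere. Hence $\nabla f$ is normal to the leaves at every regular point. By connectedness of the leaves and continuity, $f$ is constant on every leaf and every $L_x$ is stable. So (2) holds for all $x\in\Sigma$. It follows that $L(x)=\iota_xL(x_0)=L_x$, which is principal. □

THEOREM 2. *Let $\Theta$ be any nonempty closed set that carries a compatible prior. Then $\Theta$ is a union of leaves of one complete isoparametric submanifold, and only finitely many of these leaves meet any bounded set.*

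PROOF. The claim is trivial for a single point. By Lemma 1(a), the prior remains compatible when the problem is restricted to $\operatorname{aff}\Theta$. An isoparametric submanifold of that flat is isoparametric in $\mathbb R^p$, and its leaves remain leaves. We may therefore assume that $\operatorname{aff}\Theta=\mathbb R^p$ and take $\Sigma$ from Theorem 1. If $r=0$, Lemma 3 gives $\Theta=\mathbb R^p$. Suppose that $r\ge1$.

The restriction of $f$ to $L_0$ is $W$-invariant, so all mirrors are stable hyperplanes. By (2), the regions of $L_x$ are the sets $\iota_xC$, where $C$ is a region of $L_0$. Using Lemma 5(b), choose $\theta_x(C)\in\Theta$ whose cell contains $\iota_xC$, and hence also its closure.

Call $C$ *good* if $d$ is constant on $M_z$ for each $z\in C$. By continuity the same then holds for each $z$ in the closure of $C$. We shall show that all regions are good, using the following observation:

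$$z\text{ regular},\quad d\text{ constant on }M_z,\quad\iota_xz\in V_\theta\quad\Longrightarrow\quad\theta\in L_x.\tag{3}$$

Indeed, $\|y-\theta\|\ge d(y)=\|\iota_xz-\theta\|$ for all $y\in M_z$, so $\theta-\iota_xz$ is normal to $M_z$ at $\iota_xz$.

There is at least one good region. By Lemma 3, some leaf $M_a$ is contained in $\Theta$. Let $C$ be a region whose closure contains $a$. Then $\theta_x(C)$ is a nearest point to $\iota_xa\in\Theta$, so it equals $\iota_xa$. Hence $d(\iota_xz)=\|z-a\|$ for $z\in C$, and $C$ is good.

Now let $C$ be any good region, and let $C'$ share a facet with it, lying in a stable hyperplane $H$. If $H$ is a mirror, reflection in $H$ preserves $f$ and carries $C$ to $C'$. Since mirror images lie on the same leaf, $C'$ is good.

Suppose that $H$ is not a mirror. Points of the facet that lie on no other stable hyperplane are regular, so (3) places both $\theta_x(C)$ and $\theta_x(C')$ in $L_x$. The point $a=\iota_x^{-1}\theta_x(C)$ satisfies $\|z-a\|=d(z)$ on the open set $C$, and so does not depend on $x$. Put $b_x=\iota_x^{-1}\theta_x(C')$. Every point of the facet is equidistant from $a$ and $b_x$. Therefore $b_x$ is either $a$ or its mirror image in $H$. For $z\in C'$, the continuous function

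$$x\mapsto d(\iota_xz)=\|z-b_x\|$$

thus takes at most two values on the connected set $\Sigma$. It is constant, and $C'$ is good.

Any two regions are joined by a finite chain of regions sharing facets, as one sees by following a generic segment. So all regions are good, $d$ is constant on every leaf, and $\Theta=\{d=0\}$ is a union of leaves. The closure of a region lies in one cell and so contains at most one point of $\Theta$. Thus bounded subsets of $L_0$ contain only finitely many points of $\Theta$. The last assertion follows from Lemma 2(d), applied at $x_0$. □

COROLLARY 1. (a) *If $\Theta$ is closed and $\delta_{\rm mle}$ is admissible, then, after a rigid motion, $\Theta=\Theta_0\times\mathbb R^j$, where $j\le2$ and $\Theta_0$ is a locally finite union of leaves of one compact isoparametric submanifold of $\mathbb R^{p-j}$.*

(b) *If $\Theta$ is compact and is not a finite union of leaves of one compact isoparametric submanifold, then some nonrandomized estimator has risk at most $R(\theta,\delta_{\rm mle})-\varepsilon$ throughout $\Theta$, for some $\varepsilon>0$.*

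PROOF. Lemma 1(b), Theorem 2 and Lemma 2(a) give the product form in (a). On such a product, $\delta_{\rm mle}$ estimates the last $j$ coordinates of $\theta$ by those of $X$. If $j\ge3$, this component can be improved [Stein (1956)] without leaving $\Theta$. Part (b) follows from Theorem 2 and Lemma 1(c). □

**4. Bayesian estimators and admissibility.** We now construct compatible priors. In Section 4.1, Theorem 3 supplies on every compact leaf a counterpart of the boundary uniform prior. Theorems 4 and 5 then characterize admissibility for connected sets and for finite subsets of a sphere. Section 4.2 contains applications.

4.1. *Admissibility results.* The next proof rests on the fact that Gaussian smoothing respects the leaves. This is closely related to the averaging theorem of Lytchak and Radeschi (2018).

THEOREM 3. *If $\Theta$ is a compact leaf, then $\delta_{\rm mle}$ is the almost everywhere unique Bayes estimator for some probability measure with support $\Theta$.*

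PROOF. Let $\Theta$ be a leaf of a compact $\Sigma$, and choose the origin as in Lemma 2(a). The position vector is then a parallel normal field, so the maps $\iota_x$ are linear. Hence $\|x\|$ is constant on leaves, and dilations carry leaves to leaves. The algebra $\mathcal A$ of polynomials that are constant on leaves is closed under dilations and, by Lemma 2(e), under $\Delta$.

Let $\mathcal B$ be the space of continuous functions that are constant on leaves and vanish at infinity. The map $F=(F_1,\dots,F_r,\|\cdot\|^2)$ is proper, and its level sets are the leaves. By the Stone–Weierstrass theorem on the image of $F$, the functions $Q(x)e^{-t\|x\|^2}$, with $Q\in\mathcal A$ and $t>0$, span a uniformly dense subspace of $\mathcal B$. With $c=1/(1+2t)$, the convolution of such a function with $e^{-\|x\|^2/2}$ is a constant multiple of

$$e^{-ct\|x\|^2}\,(e^{c\Delta/2}Q)(cx),$$

where the exponential series is finite. This function is constant on leaves. By density, the same is true of the convolution of every member of $\mathcal B$.

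Let $F(\Theta)$ denote the value of $F$ on $\Theta$, and let $h_n\in\mathcal B$ be the probability density proportional to $(n^{-1}-\|F(x)-F(\Theta)\|)_+$. The supports of the $h_n$ are compact and decrease to $\Theta$. A subsequence converges weakly to a probability measure $\pi$ on $\Theta$, and $f_\pi$ is constant on leaves. By Lemma 3, the support of $\pi$ is all of $\Theta$.

Let $y\in L_x$ be a regular point with a unique nearest point in $\Theta$. Since $\psi_\pi$ is constant on leaves, $\mu_\pi(y)$ belongs to $L_x$ and is the gradient at $y$ of the restriction of $\psi_\pi$ to $L_x$. This restriction is convex and invariant under the reflection group $\iota_xW\iota_x^{-1}$, of which $\Theta\cap L_x$ is an orbit. Lemmas 2(d) and 4 show that $\delta_{\rm mle}(y)$ is a nearest point of $\Theta$ to $\mu_\pi(y)$. Thus $\pi$ is compatible, and Lemma 1(d) applies. □

THEOREM 4. *Let $\Theta\subset\mathbb R^p$ be nonempty, closed and connected, and let $X\sim N_p(\theta,I_p)$ with $\theta\in\Theta$. Under squared error loss, $\delta_{\rm mle}$ is admissible among possibly randomized $\Theta$-valued estimators if and only if, after a rigid motion,*

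$$\Theta=M\times\mathbb R^j,\qquad j\in\{0,1,2\},$$

*where $M\subset\mathbb R^{p-j}$ is a compact isoparametric submanifold (possibly a point) or a focal submanifold of one. For compact $\Theta$, the same criterion holds when only nonrandomized estimators are allowed.*

PROOF. A connected, locally finite union of disjoint closed leaves is a single leaf. Necessity therefore follows from Corollary 1(a), and in the compact nonrandomized case from Corollary 1(b).

Conversely, let $\Theta=M\times\mathbb R^j$ with $j\le2$, and split $X$, $\theta$ and each estimator $\delta$ into two components accordingly. Then $\delta_{\rm mle}=(\delta_M(X_1),X_2)$, where $\delta_M$ is the nearest point map of $M$. Let $\pi$ be the prior on $M$ given by Theorem 3, and let $b$ be its Bayes risk.

Suppose that $R(\theta,\delta)\le R(\theta,\delta_{\rm mle})$ for all $\theta$. Averaging over $\theta_1\sim\pi$ gives

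$$\mathrm E\|\delta_1-\theta_1\|^2+\mathrm E\|\delta_2-\theta_2\|^2\le b+j\qquad\text{for every }\theta_2.$$

For fixed $\theta_2$, the component $\delta_1$ is a randomized estimator based on $X_1$, so the first term is at least $b$. Hence $\delta_2$, regarded as a randomized estimator based on $X_2$, has risk at most $j$ everywhere. Since $X_2$ is admissible for $j\le2$ [Stein (1956)] and the loss is strictly convex, $\delta_2=X_2$ almost surely. The first term then equals $b$, and uniqueness in Theorem 3 gives $\delta_1=\delta_M(X_1)$ almost surely. All the distributions of $X$ involved are mutually absolutely continuous, so $\delta$ and $\delta_{\rm mle}$ have the same risk function. □

THEOREM 5. *Let $\Theta$ be a nonempty finite subset of a sphere centered at the origin. Then $\delta_{\rm mle}$ is admissible if and only if $\Theta$ is an orbit of a finite group of orthogonal maps generated by reflections.*

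PROOF. On such an orbit, the uniform prior is compatible by Lemma 4, and Lemma 1(d) gives admissibility.

Conversely, suppose that $\delta_{\rm mle}$ is admissible, and let $\pi$ be a compatible prior, with support $S$. Call $\theta$ and $\theta'$ *neighbors* if their cells share a facet. The affine hull $H$ of that facet is a hyperplane through the origin, and it is stable by (1). If $e$ is its unit normal, then

$$\sum_{y\in S}\pi(\{y\})\,\langle e,y\rangle\exp\langle x,y\rangle=0\qquad\text{for all }x\in H.$$

Distinct exponential functions on $H$ are linearly independent. So each $y\in S\setminus H$ has the same projection on $H$ as another point of $S$. Since the two points have equal norms, they are mirror images. The reflection in $H$ therefore preserves $S$, and it exchanges $\theta$ and $\theta'$.

Any two points of $\Theta$ are joined by a chain of neighbors. It follows that $S=\Theta$ and that these reflections generate a group acting transitively on $\Theta$. The group is finite, because it permutes $\Theta$ and fixes the orthogonal complement of its span. □

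4.2. *Examples and further comments.*

REMARK 1. By Heintze, Olmos and Thorbergsson (1991), the manifolds $M$ in Theorem 4 are exactly the compact connected submanifolds without boundary that have *constant principal curvatures*. This means that the eigenvalues of $A_\xi$ do not change when $\xi$ is parallel transported along a curve. For a given manifold, admissibility can thus be decided by a local calculation. The criterion is invariant under dilations, so Theorem 4 holds unchanged for any known covariance matrix $\sigma^2I_p$.

EXAMPLE 1. A compact leaf has no boundary and lies on a sphere. Thus $\delta_{\rm mle}$ is inadmissible on a ball, on a solid spherical shell, on a closed hemisphere of positive dimension, and on the surface of every nonspherical ellipsoid. In each case Corollary 1(b) gives an improvement by a fixed positive amount. On a sphere $\delta_{\rm mle}$ is admissible. There the prior constructed in Theorem 3 is uniform, and $\mu_\pi$ is the estimator $\delta_{\rm BU}$ of Marchand and Perron (2001).

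EXAMPLE 2. A compact manifold without boundary is contractible only if it is a point. Hence, on a closed contractible set, $\delta_{\rm mle}$ is admissible if and only if the set is a point, a line or a plane.

Consider in particular the nonlinear regression model $X\sim N_p(\eta(\beta),I_p)$, where $\beta$ ranges over a convex set $B$ and $\eta$ is a homeomorphism of $B$ onto a closed set. For compact $B$, it suffices that $\eta$ be continuous and one-to-one. Under the prediction loss $\|\eta(\hat\beta)-\eta(\beta)\|^2$, the least squares estimator is admissible if and only if $\eta(B)$ is an affine subspace of dimension at most two. In other words, the model must be a reparametrized linear model with at most two parameters.

Closed cones are also contractible. So $\delta_{\rm mle}$ is inadmissible under any nontrivial upper bound on the number of nonzero coordinates, or on the rank of a mean matrix, even among estimators obeying the same bound.

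EXAMPLE 3. Orbits of isotropy representations of semisimple symmetric spaces, under the connected isotropy group, are compact leaves [Palais and Terng (1988)]. With the Frobenius norm, $\delta_{\rm mle}$ is therefore admissible on:

1. the symmetric matrices with prescribed eigenvalues, including the orthogonal projectors of a given rank;
2. the $n\times k$ matrices, $n>k$, with prescribed singular values, including the Stiefel manifolds;
3. the rotation group $SO(n)$.

By Thorbergsson (1991), every compact irreducible isoparametric submanifold of codimension at least three in its affine hull is an orbit of this type. In codimension two, however, Ferus, Karcher and Münzner (1981) constructed compact isoparametric submanifolds on which no group of rigid motions acts transitively. Theorem 4 shows that $\delta_{\rm mle}$ is admissible on these as well. Equivariance under a transitive group thus does not account for all admissible cases.

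EXAMPLE 4. By Theorem 5, $\delta_{\rm mle}$ is admissible on the vertices of a cube or of a regular polygon, and on the set of permutations of a fixed vector. It is inadmissible on the $n\times n$ permutation matrices for $n\ge3$. Indeed, $I$ and the matrix $P_{12}$ of a transposition are at minimal distance, and so are neighbors. The reflection exchanging them sends $P_{13}$ to $P_{13}-(I-P_{12})/2$, which is not a permutation matrix. Every finite set satisfies the condition of Corollary 1(a), with points as leaves, so that condition is not sufficient for disconnected sets.

REMARK 2. For general disconnected sets, admissibility can depend on size as well as shape. Take $p=1$ and $\Theta=\{-m,0,m\}$. Since $\mu_\pi$ is nondecreasing, $\pi$ is compatible exactly when $f_\pi'(\pm m/2)=0$. These conditions are linear in $\pi$, so we may assume that $\pi$ is symmetric. As $\pi$ ranges over symmetric priors, $\mu_\pi(m/2)$ ranges over $[0,m\tanh(m^2/2)]$. The required value $m/2$ is attained exactly when $\tanh(m^2/2)\ge1/2$, and then by a prior charging $\pm m$. By Lemma 1, $\delta_{\rm mle}$ is admissible if and only if $m^2\ge\log3$. We do not have a full classification of the disconnected sets.

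## APPENDIX

PROOF OF LEMMA 1. (a) Sufficiency is immediate. Suppose that $\pi$ is compatible, and first let $x$ have $\theta$ as its only nearest point. Choose $x_n\to x$ such that $\delta_{\rm mle}(x_n)$ is nearest to $\mu_\pi(x_n)$. Then $\delta_{\rm mle}(x_n)\to\theta$, and continuity gives $\mu_\pi(x)\in V_\theta$. For arbitrary $x\in V_\theta$, the points $\theta+t(x-\theta)$, $0\le t<1$, have $\theta$ as their only nearest point. Letting $t\to1$ completes the argument.

(b) Let $\theta_0,\theta_1,\dots$ be dense in $\Theta$, and fix $\varepsilon>0$. Let $\mathcal R_n$ be the set of vectors in $\mathbb R^{n+1}$ that are coordinatewise at least $(R(\theta_i,\delta))_{0\le i\le n}$ for some estimator $\delta$. It is convex because randomization is allowed. Let $v_n$ be the corresponding risk vector of $\delta_{\rm mle}$, with $\varepsilon$ subtracted from coordinate $0$.

We claim that $v_n$ is outside the closure of $\mathcal R_n$ for some $n$. Otherwise choose $\delta_n$ with risk vector at most $v_n+1/n$ in each coordinate. Let $Q_n$ be the joint law of $(X,\delta_n)$ under $\theta_0$. The risk bound at $\theta_0$ makes these laws tight on $\mathbb R^p\times\Theta$. A weak limit $Q$ has first marginal $N_p(\theta_0,I_p)$, and so defines an estimator $\delta$, with

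$$R(\theta,\delta)=\int\|a-\theta\|^2\,\frac{e^{-\|x-\theta\|^2/2}}{e^{-\|x-\theta_0\|^2/2}}\,Q(dx,da).$$

This expression is lower semicontinuous in $Q$ and in $\theta$. Since the risk of $\delta_{\rm mle}$ is continuous, $R(\theta,\delta)\le R(\theta,\delta_{\rm mle})$ everywhere, with strict inequality at $\theta_0$. This contradicts admissibility and proves the claim.

Strictly separate such a $v_n$ from the closure of $\mathcal R_n$. The separating weights are nonnegative. The weight of coordinate $0$ is positive, because the risk vector of $\delta_{\rm mle}$ belongs to $\mathcal R_n$. Normalizing it to one gives a finitely supported prior that has mass at least one at $\theta_0$, and under which the integrated risk of $\delta_{\rm mle}$ is within $\varepsilon$ of the minimum.

Taking $\varepsilon=1/k$, we obtain priors $\pi_k$, with posterior means $\mu_k$, such that

$$\int\{\|\mu_k(x)-\delta_{\rm mle}(x)\|^2-d(\mu_k(x))^2\}\,f_{\pi_k}(x)\,dx\to0.$$

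The expression in braces is nonnegative, and $f_{\pi_k}(x)\ge e^{-\|x-\theta_0\|^2/2}$. Along a subsequence, that expression therefore tends to zero for almost every $x$. For such an $x$, with $a=\delta_{\rm mle}(x)$,

$$2\langle\mu_k(x)-a,\theta-a\rangle\le\|\theta-a\|^2+o(1)\qquad\text{for every }\theta\in\Theta.$$

This implies that $\mu_k(x)$ is bounded. If it were not, the directions of $\mu_k(x)-a$ along a subsequence tending to infinity would converge to a unit vector $e$ with $\langle e,\theta-a\rangle\le0$ on $\Theta$. As $\mu_k(x)$ lies in the convex hull of $\Theta$, we would have $\langle e,\mu_k(x)-a\rangle\le0$ for all $k$, which is impossible.

Let $\nu_k$ be the posterior distribution under $\pi_k$ at $x=0$. Its log moment generating function is

$$\psi_{\pi_k}(x)-\psi_{\pi_k}(0)\le\langle\mu_k(x),x\rangle.$$

These convex functions are bounded above, uniformly in $k$, at each point of a dense set, and hence on compact sets. A subsequence of the $\nu_k$ thus converges weakly to a probability measure $\nu$ on $\Theta$, and the moment generating functions and their gradients converge everywhere. Then $\pi(d\theta)=e^{\|\theta\|^2/2}\nu(d\theta)$ is a prior, and $\mu_k\to\mu_\pi$. Consequently $\|\mu_\pi(x)-\delta_{\rm mle}(x)\|=d(\mu_\pi(x))$ for almost every $x$, so $\pi$ is compatible.

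(c) Let $\mathcal R\subset C(\Theta)$ be the set of risk functions of nonrandomized estimators. It is equicontinuous because $\Theta$ is compact. Given two such estimators and $t\in(0,1)$, use the first when the fractional part of $nx_1$ is below $t$, and the second otherwise. As $n\to\infty$, the risk converges pointwise, and hence uniformly, to the corresponding convex combination of the two risks. So the closure of $\mathcal R$ is convex.

If the conclusion fails, this closure misses the open convex set

$$\{g\in C(\Theta):g(\theta)<R(\theta,\delta_{\rm mle})\text{ for all }\theta\}.$$

The Hahn–Banach theorem then gives a probability measure on $\Theta$ for which $\delta_{\rm mle}$ minimizes the integrated risk. That measure is a compatible prior, contrary to the hypothesis.

(d) Put $E=\operatorname{aff}\Theta$. The map $\mu_\pi$ depends only on the projection of $x$ onto $E$. Its derivative on $E$ is the posterior covariance, which is nonsingular on the direction space of $E$. Hence $\mu_\pi(X)$ has a density on $E$, and it has a unique nearest point in $\Theta$ almost surely. By compatibility this point is $\delta_{\rm mle}(X)$, which is therefore the unique Bayes action. □
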